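# Least Favourable Functions for the Adaptive Bayes Test of Monotonicity

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask which monotone functions are hardest for the Bayes test of Salomond (2013, 2018), which compares the largest increase of a random histogram with $k$ bins to the threshold $M_0\sqrt{k\log(n)/n}$. Constant functions, on which the test was calibrated, turn out to be the easiest case, and the answer is arithmetic. With $\sigma_0$ the noise level, the Type I error tends to zero uniformly over bounded monotone functions if and only if $M_0\ge 2\sqrt2\,\sigma_0$. We compute the critical value of $M_0$ at every monotone function with a flat part. For a single jump it is $4\sigma_0\sqrt{(\mu-1)/(2\mu-1)}$, where $\mu$ is the irrationality exponent of the location of the jump. We also obtain the exact concentration exponent of the posterior at every bounded monotone function. For $m$ randomly placed jumps it is $(m+1)/(4m+2)$, and the number of bins and the loss have a limit law described by a random lattice.

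**Keywords:** Bayesian nonparametrics, Test of monotonicity, Random histogram, Posterior concentration, Diophantine approximation.

## 1 Introduction

Monotonicity is a common assumption in nonparametric regression, and many tests of it are available. Frequentist examples are those of Hall and Heckman (2000), Ghosal et al. (2000), Dümbgen and Spokoiny (2001) and Baraud et al. (2005). Such tests are usually calibrated at a constant function, because adding a decreasing trend to the data makes an increase harder to find. On the Bayesian side, Scott et al. (2015) use Bayes factors, while Salomond (2013, 2018) rejects when the posterior charges functions that are far from monotone. Chakraborty and Ghosal (2021) develop the second idea with other distances.

We observe

$$Y_i=f_0(i/n)+\sigma_0\varepsilon_i,\qquad \varepsilon_i\overset{iid}{\sim}\mathcal N(0,1),\quad i=1,\dots,n,$$

with $\sigma_0>0$ fixed and unknown. Throughout, the null hypothesis holds: $f_0$ belongs to the set $\mathcal F(K)$ of non increasing functions on $[0,1]$ bounded in absolute value by some $K>0$.

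### 1.1 The calibration on constant functions

Salomond's test puts a prior on histograms with a random number $k$ of equal bins. It rejects when the largest increase of the histogram is likely, a posteriori, to exceed $M_0\sqrt{k\log(n)/n}$. Theorem 1 of Salomond (2013) and Theorem 4 of Salomond (2018) state consistency with no lower bound on $M_0>0$. The first paper then tunes $M_0$ at $f_0=0$, which it regards as the hardest null function. For their Hellinger version of the test, Chakraborty and Ghosal (2021, Theorem 4.2) require an unspecified large constant.

The usual argument for constants does not apply here. A decreasing trend changes the posterior distribution of $k$, and with it the number of comparisons that the test makes. It is thus natural to ask which monotone functions really are least favourable, and how large $M_0$ has to be.

### 1.2 An arithmetic answer

The posterior can fit a jump at $\theta$ by choosing $k$ so that some $j/k$ is close to $\theta$. The number of bins therefore depends on rational approximations to $\theta$, and so does the decision of the test. We make this dependence exact, and find that $2\sqrt2\,\sigma_0$ is the smallest valid constant. In particular, the two consistency statements above fail for smaller $M_0$.

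The same mechanism governs estimation. Lemma 1 of Salomond (2013) states the $L^2$ concentration rate $(n/\log n)^{-1/3}$ at all monotone functions. Chakraborty and Ghosal (2021, Section 3.3) note that the approximation bound for equal bins only yields $(n/\log n)^{-1/4}$. Van der Pas and Ročková (2017) give upper bounds at step functions that the partitions can represent exactly. We find the exact exponent at each $f_0\in\mathcal F(K)$, and every value between $1/4$ and $1/3$ occurs already for a single jump.

Several ingredients have precedents. For smooth densities, Hall and Hannan (1988) found that a marginal likelihood criterion selects of the order of $(n/\log n)^{1/3}$ bins. Rousseau and Szabó (2017) show in general that the posterior of a hyperparameter settles on values with a nearly optimal rate, and Lemma 1(b) below is of this type. Diophantine approximation enters nonparametric rates in the boxcar deconvolution problem of Johnstone and Raimondo (2004). Our use of random lattices follows the treatment of smallest denominators in Marklof (2024).

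Section 2 gives the results on the Type I error, and Section 3 evaluates them on examples. Posterior concentration is treated in Section 4, and Section 5 is a discussion. Proofs are in the appendices.

## 2 Type I error of the test

### 2.1 The testing procedure

Let $I_{kj}=((j-1)/k,j/k]$, with $0$ added to the first bin, and let $f_{\omega,k}=\sum_{j=1}^k\omega_j\mathbb I_{I_{kj}}$. Under the prior, $k\sim\pi_k$ and $\sigma\sim\pi_\sigma$ are independent. Given $(k,\sigma)$, the $\omega_j$ are i.i.d. with density $g_\sigma$. The number of bins always ranges over the integers $k\ge k_0$, where $k_0$ is $1$ or $2$. We assume the following.

**C1** The density $\pi_\sigma$ is continuous and positive at $\sigma_0$. The map $(x,\sigma)\mapsto g_\sigma(x)$ is continuous, positive, and bounded on $\mathbb R\times S$ for each compact $S\subset(0,\infty)$.

**C2** There are $c,C>0$ such that $ce^{-Ck\log k}\le\pi_k(k)\le Ce^{-ck}$ for all $k\ge k_0$.

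These conditions cover the product priors of Salomond (2018) and the Normal–Inverse Gamma prior recommended in both papers, with a Geometric or Poisson distribution on $k$. For fixed $\gamma\in(0,1)$ and $M_0>0$ the test is

$$\delta_n=\mathbb I\{\pi(H(\omega,k)>\tau_n^k\mid Y)>\gamma\},\qquad H(\omega,k)=\max_{i\le j}(\omega_j-\omega_i),\qquad \tau_n^k=M_0\sqrt{\frac{k\log n}{n}}.$$

We write $\mathrm E_0$ for expectation under $(f_0,\sigma_0)$. Conditions **C1** and **C2** are assumed in all statements.

### 2.2 Theoretical results

**Theorem 1** *If $M_0\ge2\sqrt2\,\sigma_0$, then*
$$\sup_{f_0\in\mathcal F(K)}\mathrm E_0(\delta_n)\to0.$$
*Conversely, there is a fixed $f_0\in\mathcal F(K)$ at which $\mathrm E_0(\delta_n)\to1$ for every $M_0<2\sqrt2\,\sigma_0$.*

To describe the test at a given function, set

$$b(k)=\min_{\omega}\int_0^1(f_0-f_{\omega,k})^2,\qquad D(x)=\min_{k\le x}b(k),\qquad \nu=\nu(f_0)=\liminf_{x\to\infty}\frac{\log(1/D(x))}{\log x}.$$

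The oscillations of $f_0$ on the bins sum to at most $2K$. Hence $b(k)\le K^2/k$ and $\nu\in[1,\infty]$. We call $f_0$ *steady* if the lower limit defining $\nu$ is a limit. We say that $f_0$ has a *flat part* if it is constant on an interval of positive length. These are the functions for which the threshold was introduced.

**Theorem 2** *Let $f_0\in\mathcal F(K)$ and*
$$M^*(f_0)=\frac{4\sigma_0}{\sqrt{1+\nu(f_0)}}.$$

1. *If $M_0>M^*(f_0)$, then $\mathrm E_0(\delta_n)\to0$.*
2. *If $M_0<M^*(f_0)$ and $f_0$ has a flat part, then $\limsup_n\mathrm E_0(\delta_n)=1$. If $f_0$ is also steady, then $\mathrm E_0(\delta_n)\to1$.*

Constant functions have $\nu=\infty$ and $M^*=0$. Among functions with a flat part, the least favourable are exactly those with $\nu=1$.

The proofs are in Appendix A, and the idea is as follows. A posterior draw of $\omega_j$ differs from the bin mean of $f_0$ by two errors of variance about $\sigma_0^2k/n$ each, one from the data and one from the posterior. On a flat part, $H(\omega,k)$ is therefore close to $4\sigma_0\sqrt{k\log(k)/n}$. The test thus compares $\log k/\log n$ with $M_0^2/(16\sigma_0^2)$. The posterior chooses $k$ to nearly minimise $nb(k)+k\log n$, and the upper limit of $\log k/\log n$ is then $1/(1+\nu)$.

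### 2.3 A choice for the threshold

The critical constant can be used without knowing $\sigma_0$.

**Corollary 1** *Take $\tau_n^k=\sigma\sqrt{8k\log(n)/n}$, where $\sigma$ is drawn from the posterior together with $(\omega,k)$. Then $\sup_{f_0\in\mathcal F(K)}\mathrm E_0(\delta_n)\to0$ for every $K$ and $\sigma_0$. This fails if $8$ is replaced by a smaller number.*

This threshold has the same order as the one in Salomond's theorems and needs no extra computation. Small constants can also fail at smooth, strictly decreasing functions. The next example is the null function $f_8$ of the simulations in Salomond (2013).

**Corollary 2** *If $f_0(x)=-x^2/2$ and $M_0<4\sigma_0/\sqrt6$, then $\mathrm E_0(\delta_n)\to1$.*

Calibrating to a fixed level at $f_0=0$, as in Section 2.3 of that paper, gives $M_0$ of order $(\log n)^{-1/2}$. Since $\delta_n$ is monotone in $M_0$, the Type I error at $-x^2/2$ then tends to one.

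## 3 Examples

We consider staircases

$$f_0=\sum_{l=1}^m h_l\,\mathbb I_{[0,\theta_l]},\qquad h_l>0,\quad \sum_l h_l\le K,\quad \theta_l\in(0,1),\quad 1\le m\le\infty. \tag{1}$$

If $m<\infty$ and all $\theta_l$ are rational, then $\nu=\infty$. The irrationality exponent $\mu\in[2,\infty]$ of an irrational $\theta$ is the supremum of the $u$ such that $|\theta-p/q|<q^{-u}$ for infinitely many fractions $p/q$. It equals $2$ for almost every $\theta$, and takes every value in $[2,\infty]$. Formulas are extended by continuity to infinite $\mu$, $\nu$ or $m$.

**Proposition 1**

1. *A non constant Lipschitz $f_0\in\mathcal F(K)$ is steady, with $\nu=2$.*
2. *If $m=1$ in (1) and $\theta_1$ is irrational with exponent $\mu$, then $\nu=\mu/(\mu-1)$.*
3. *If the $\theta_l$ in (1) are i.i.d. with a density, then almost surely $f_0$ is steady, with $\nu=1+1/m$.*
4. *Statements 2 and 3 remain true when a non increasing Lipschitz function is added to $f_0$.*

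The table collects the critical constants, for functions with a flat part, and the concentration exponents from Section 4.

| $f_0$ | $M^*(f_0)/\sigma_0$ | Concentration exponent |
|---|---|---|
| Constant, or finite staircase with rational jumps | $0$ | $1/2$ |
| Lipschitz, non constant | $4/\sqrt3$ | $1/3$ |
| One jump with exponent $\mu$ | $4\sqrt{(\mu-1)/(2\mu-1)}$ | $\mu/(4\mu-2)$ |
| $m$ random jumps | $4\sqrt{m/(2m+1)}$ | $(m+1)/(4m+2)$ |
| Infinitely many random jumps | $2\sqrt2$ | $1/4$ |

For one jump we can also say when the Type I error oscillates.

**Theorem 3** *Let $f_0=h\mathbb I_{[0,\theta]}$, with $h>0$ and $\theta\in(0,1)$ irrational of exponent $\mu$. Set*
$$M_-=\frac{4\sigma_0}{\sqrt{2\mu-1}},\qquad M_+=4\sigma_0\sqrt{\frac{\mu-1}{2\mu-1}}.$$

1. *If $M_0<M_-$, then $\mathrm E_0(\delta_n)\to1$.*
2. *If $M_-<M_0<M_+$, then $\liminf_n\mathrm E_0(\delta_n)=0$ and $\limsup_n\mathrm E_0(\delta_n)=1$.*
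3. *If $M_0>M_+$, then $\mathrm E_0(\delta_n)\to0$.*

Neither boundary depends on the height of the jump or on the prior. A single jump at a Liouville number ($\mu=\infty$) is already least favourable.

By the Jarník–Besicovitch theorem (see Bugeaud, 2004), the sets $\{\mu\ge u\}$ and $\{\mu>u\}$ have Hausdorff dimension $2/u$ for $2\le u<\infty$. Hence, for $4\sigma_0/\sqrt3\le M_0<2\sqrt2\,\sigma_0$, the jump locations at which the test is inconsistent form a set of dimension
$$\frac{4(8\sigma_0^2-M_0^2)}{16\sigma_0^2-M_0^2}.$$

## 4 Application to posterior concentration

Let $d_n^2=n^{-1}\sum_{i=1}^n\{f_{\omega,k}(i/n)-f_0(i/n)\}^2$.

**Theorem 4** *Let $f_0\in\mathcal F(K)$ and $r^*=\nu/(2+2\nu)$. If $r<r^*$, then $\mathrm E_0\,\pi(d_n>n^{-r}\mid Y)\to0$. If $r>r^*$, the upper limit of this quantity is $1$, and it is a limit when $f_0$ is steady.*

A piecewise Lipschitz monotone function with one typical jump is thus estimated with the same exponent $1/3$ as a Lipschitz one, although the bins are equal. With two typical jumps the exponent drops to $3/10$.

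For staircases there is a limit law. Let $\Lambda$ be a random lattice of covolume one in $\mathbb R\times\mathbb R^m$, drawn from the invariant probability measure on $\mathrm{SL}_{m+1}(\mathbb R)/\mathrm{SL}_{m+1}(\mathbb Z)$. Define
$$\Psi(x,y)=x+|y|_1/x\ \text{ for }x>0,\qquad \Psi(x,y)=\infty\ \text{ for }x\le0 .$$
We show below that $\Psi$ almost surely has a unique minimiser $(x^*,y^*)$ on $\Lambda$.

**Theorem 5** *Assume that $-\log\pi_k(k)=(\beta+o(1))k\log k$. In (1), fix $m<\infty$ and $h_1,\dots,h_m$, and put*
$$\bar h=(h_1\cdots h_m)^{1/m},\qquad a=\frac{m+1+2\beta m}{2m+1},\qquad Q_n=\Big(\frac{\bar h^2\,n}{a\sigma_0^2\log n}\Big)^{m/(2m+1)}.$$
*Draw $\theta$ from a density on $(0,1)^m$, then the data, then $(\omega,\sigma,k)$ from the posterior. Then $\max_l\pi(k=l\mid Y)\to1$ in probability, and*
$$\Big(\frac{k}{Q_n},\ \frac{Q_n^{1+1/m}}{\bar h^2}\,d_n^2\Big)\ \longrightarrow\ \Big(x^*,\ \frac{|y^*|_1}{x^*}\Big)\quad\text{in distribution.}$$

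The Geometric prior has $\beta=0$ and the Poisson prior has $\beta=1$. Both limits are almost surely positive and finite. The rate for $m$ randomly placed jumps is therefore exactly $(n/\log n)^{-(m+1)/(4m+2)}$, including the logarithm.

## 5 Discussion

We have found the exact range of constants for which the Bayes test of monotonicity is valid. Calibration at a constant function fails because the posterior then uses a bounded number of bins, whereas other null functions make it use up to $n^{1/2-o(1)}$. The threshold of Corollary 1 accounts for this with the best possible constant.

Two cases are not settled by Theorem 2. It leaves out the boundary $M_0=M^*(f_0)$, which Theorem 1 covers when $\nu=1$. For functions without a flat part it only bounds the critical constant from above, and lower bounds such as Corollary 2 depend on the local shape of $f_0$. The arithmetic effects come from the equal bins, and we would not expect them for priors with free knots.

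## A Proof of the main results

Let $\mathbb P$ be the joint law of the data and of a posterior draw $(\omega,\sigma,k)$. An event holds *with high probability* (w.h.p.) if its $\mathbb P$-probability tends to one. By Markov's inequality, if $H\le\tau_n^k$ w.h.p. then $\mathrm E_0(\delta_n)\to0$, and if $H>\tau_n^k$ w.h.p. then $\mathrm E_0(\delta_n)\to1$. Positive constants $c,C$ may change from line to line. Put

$$t_n=\frac n{\log n},\qquad v_n=\min_l\{t_nb(l)+l\},$$
$$\mathrm{pen}(l)=\frac l2\log\frac nl-\log\pi_k(l),\qquad \Gamma(l)=\frac{nb(l)}{2\sigma_0^2}+\mathrm{pen}(l).$$

Since $b(l)\le K^2/l$, we have $1\le v_n\le C\sqrt{t_n}$.

The next three lemmas are proved in Appendix B. They hold uniformly over $f_0\in\mathcal F(K)$.

**Lemma 1** *There is a constant $A\ge1$, depending only on $K$, $\sigma_0$ and the prior, such that w.h.p.*

*(a) $k\le n^{2/3}$ and $|\sigma-\sigma_0|\le n^{-1/8}$;*

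*(b) $t_nb(k)+k\le Av_n$;*

*(c) $k\le A\{l+t_n(b(l)-b(k))\}$ for every divisor $l\ge k_0$ of $k$;*

*(d) $\Gamma(k)\le\min_{l\le n^{2/3}}\Gamma(l)+A(\sqrt{v_n}\log n+v_n\sqrt{\log n})$;*

*(e) $-A\le n(d_n^2-b(k))\le Ak\sqrt{\log n}$ and $nd_n^2\ge1/\log n$.*

**Lemma 2** *For fixed $\kappa\in(0,2/3]$,*
$$\mathbb P\Big(k\le n^\kappa,\ H(\omega,k)>4\sigma_0\sqrt\kappa\,\Big(1-\frac1{\log n}\Big)\sqrt{\frac{k\log n}n}\Big)\to0.$$

Call $k$ *$\kappa$-flat* if there are at least $n^\kappa$ consecutive bins $I_{kj}$ on whose union $f_0$ oscillates by at most $\sqrt{k/n}$.

**Lemma 3** *For fixed $\kappa>0$ and $M_0<4\sigma_0\sqrt\kappa$, we have $\mathbb P(k\text{ is }\kappa\text{-flat},\ H(\omega,k)\le\tau_n^k)\to0$.*

### A.1 Proof of Theorems 2 and 4

If $0<\nu'<\nu$, then $D(x)\le x^{-\nu'}$ for large $x$. Taking $x=t_n^{1/(1+\nu')}$ gives $v_n\le2x$. Hence

$$v_n\le n^{1/(1+\nu)+o(1)}. \tag{2}$$

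If $\nu<\infty$, choose $x_i\to\infty$ with $D(x_i)=x_i^{-\nu+o(1)}$. For any fixed $\kappa>0$, along the subsequence $n=\lfloor x_i^{1/\kappa}\rfloor$,

$$D(n^\kappa)\ge n^{-\kappa\nu-o(1)}. \tag{3}$$

If $f_0$ is steady, (3) holds along all $n$.

**Theorem 2.** If $M_0>M^*$, choose $\kappa\in(1/(1+\nu),2/3]$ with $4\sigma_0\sqrt\kappa\le M_0$. By Lemma 1(b) and (2), $k\le n^\kappa$ w.h.p., and Lemma 2 applies.

If $M_0<M^*$, then $\nu<\infty$. Choose $\kappa'<\kappa<1/(1+\nu)$ with $M_0<4\sigma_0\sqrt{\kappa'}$, and work along the sequence in (3). Every $l\le n^\kappa$ has $t_nb(l)\ge n^{1-\kappa\nu-o(1)}$. This eventually exceeds $Av_n$, because $1-\kappa\nu>1/(1+\nu)$. So $k>n^\kappa$ w.h.p. A flat part of length $\lambda$ contains at least $\lambda k-2$ consecutive bins. Thus $k$ is $\kappa'$-flat w.h.p., and Lemma 3 applies.

**Theorem 4.** By Lemma 1(b,e) and (2), w.h.p. $d_n^2\le Cv_n/t_n\le n^{-2r^*+o(1)}$. This settles $r<r^*$.

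Let $r>r^*$. If $\nu=\infty$, the last bound in Lemma 1(e) gives the claim. Otherwise choose $\kappa>1/(1+\nu)$ with $\kappa\nu<\min(2r,1)$. Then $k\le n^\kappa$ w.h.p., so along the sequence in (3) we have $d_n^2\ge D(n^\kappa)-A/n>n^{-2r}$ w.h.p. ∎

### A.2 Proof of Proposition 1

**Statement 1.** Let $L$ be a Lipschitz constant and $o_j$ the oscillation of $f_0$ on $I_{kj}$. For any real $w$,
$$\int_{I_{kj}}(f_0-w)^2\ge\frac1L\int_{I_{kj}}(f_0-w)^2|f_0'|\ge\frac{o_j^3}{12L}.$$
As $\sum_jo_j^3\ge(f_0(0)-f_0(1))^3/k^2$ and $b(k)\le L^2/k^2$, we get $b(k)\asymp k^{-2}$.

**The error for a staircase.** Let $|x|_{\mathbb Z}$ be the distance from $x$ to the nearest integer, and put $u_l=|k\theta_l|_{\mathbb Z}\le1/2$. The $l$-th jump alone has error $h_l^2u_l(1-u_l)/k$. Two non increasing functions have nonnegative covariance on each bin. Together with the Cauchy–Schwarz inequality, this gives

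$$\frac1k\sum_lh_l^2u_l(1-u_l)\le b(k)\le\frac mk\sum_lh_l^2u_l(1-u_l), \tag{4}$$

where the upper bound is for $m<\infty$. The lower bound is an equality when the jumps lie in different bins.

**Statement 2.** Write $h,\theta$ for $h_1,\theta_1$. Let $p_j/q_j$ be the continued fraction convergents of $\theta$, and $\Delta_j=|\theta-p_j/q_j|$. We use the classical facts (Bugeaud, 2004, Chapter 1)
$$\frac1{2q_jq_{j+1}}\le\Delta_j\le\frac1{q_jq_{j+1}},\qquad \limsup_j\frac{\log q_{j+1}}{\log q_j}=\mu-1.$$
The first gives

$$b(q_j)\le\frac{h^2}{q_jq_{j+1}}. \tag{5}$$

Let $k\le q_{j+1}/2$, so that $k\Delta_j\le1/(2q_j)$. If $q_j$ divides $k$, then $|k\theta|_{\mathbb Z}=k\Delta_j$. Otherwise $|k\theta|_{\mathbb Z}\ge1/q_j-k\Delta_j\ge1/(2q_j)$. Therefore

$$b(k)=h^2\Delta_j(1-k\Delta_j)\ge\frac{h^2}{4q_jq_{j+1}}\ \text{ if }q_j\mid k,\qquad b(k)\ge\frac{h^2}{4kq_j}\ \text{ if }q_j\nmid k. \tag{6}$$

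For $q_j\le x<q_{j+1}$, (5) gives $D(x)\le q_{j+1}^{-\mu/(\mu-1)+o(1)}\le x^{-\mu/(\mu-1)+o(1)}$. By (6), $D(q_{j+1}/2)\ge h^2/(4q_jq_{j+1})$. Taking $j$ along a sequence that attains the upper limit $\mu-1$ shows that $\nu=\mu/(\mu-1)$.

**Statement 3.** Let $m<\infty$ and $\eta>0$. The set of $\theta\in(0,1)^m$ with $\max_lu_l\le k^{-1/m-\eta}$ has measure at most $2^mk^{-1-m\eta}$. By the Borel–Cantelli lemma, almost surely there is $c>0$ with $\max_lu_l\ge ck^{-1/m-\eta}$ for all $k$. Then (4) gives $D(x)\ge cx^{-1-1/m-\eta}$.

Dirichlet's theorem provides $k\le x$ with $\max_lu_l\le1/\lfloor x^{1/m}\rfloor$. The previous bound forces $k\ge cx^{1/(1+m\eta)}$, so $D(x)\le Cx^{-1/m-1/(1+m\eta)}$. Letting $\eta\to0$ along a sequence proves the claim.

For $m=\infty$, the lower bound on $D$ holds for each finite number of jumps by (4), while $D(x)\le C/x$.

**Statement 4.** Let $\tilde b$ and $\tilde D$ refer to the sum. As for (4), $b(k)\le\tilde b(k)\le2b(k)+Ck^{-2}$. Every $k\le x$ has a multiple in $(x/2,x]$, and passing to a multiple cannot increase $b$. Hence $D(x)\le\tilde D(x)\le2D(x)+Cx^{-2}$. The claim follows because $\nu\le2$. ∎

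### A.3 Proof of Theorem 1 and of the corollaries

By Lemma 1(b), $k\le C\sqrt{t_n}\le n^{1/2}$ w.h.p., uniformly over $\mathcal F(K)$. Lemma 2 with $\kappa=1/2$ gives the first part of Theorem 1.

For the converse, take $m=\infty$ and $h_l=K2^{-l}$ in (1), with $\theta_l$ i.i.d. uniform on $(0,1/2)$. Almost every such function is steady with $\nu=1$, and it is constant on $[1/2,1]$. Fix one and apply Theorem 2.

Corollary 1 follows in the same way, since $|\sigma/\sigma_0-1|\le1/\log n$ w.h.p. by Lemma 1(a).

For Corollary 2, $b(l)\asymp l^{-2}$ and Lemma 1(b) give $k\asymp t_n^{1/3}$ w.h.p. On $[0,(k/n)^{1/4}]$ the function oscillates by less than $\sqrt{k/n}$, and this interval contains $n^{1/6+o(1)}$ bins. So $k$ is $\kappa$-flat w.h.p. for each $\kappa<1/6$, and Lemma 3 applies. ∎

### A.4 Proof of Theorem 3

Theorem 2 and Proposition 1 give statement 3 and the upper limit in statement 2.

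**Statement 1.** Here $\mu<\infty$. Suppose that $k$ satisfies Lemma 1(b), and define $j$ by $q_j\le8Ak<q_{j+1}$. Both cases of (6) give $b(k)\ge h^2/(4kq_{j+1})$. By (5), $b(q_{j+1})\le h^2/q_{j+1}^2\le h^2/(8Akq_{j+1})$. Therefore
$$\frac{t_nh^2}{4kq_{j+1}}\le Av_n\le\frac{t_nh^2}{8kq_{j+1}}+Aq_{j+1},$$
and so $t_nh^2\le8Akq_{j+1}^2$. For each $\eta>0$ we have $q_{j+1}\le Cq_j^{\mu-1+\eta}\le Ck^{\mu-1+\eta}$. Hence $k\ge ct_n^{1/(2\mu-1+2\eta)}$. Thus $k$ is $\kappa$-flat w.h.p. for every $\kappa<1/(2\mu-1)$, and Lemma 3 applies.

**The lower limit in statement 2.** Here $\mu>2$. Take $j$ along a sequence with $\log q_{j+1}/\log q_j\to\mu-1$, so that $q_j=o(q_{j+1})$. Put $\eta=1/(20A^2)$ and choose $n=n(j)$ with $t_nh^2\sim\eta q_jq_{j+1}^2$.

By (5), $v_n\le2\eta q_{j+1}$ for large $j$. Lemma 1(b) then gives, w.h.p.,
$$t_nb(k)+k\le\frac{q_{j+1}}{10A}.$$
If $q_j\nmid k$, then (6) and this bound on $k$ give $t_nb(k)\ge(1+o(1))q_{j+1}/(8A)$, a contradiction. So $q_j\mid k$, and by (6)
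$$t_n(b(q_j)-b(k))\le t_nh^2\Delta_j^2k\le2\eta k/q_j=o(k).$$
Lemma 1(c) now yields $k\le2Aq_j=n^{1/(2\mu-1)+o(1)}$. As $M_0>M_-$, Lemma 2 shows that $\mathrm E_0(\delta_n)\to0$ along $n(j)$. ∎

### A.5 Proof of Theorem 5

**The minimiser.** On $\{\Psi\le C\}$ we have $0<x\le C$ and $|y|_1\le Cx$. Sublevel sets are thus bounded, and $\Psi$ attains its minimum on every lattice.

Almost surely, no nonzero point of $\Lambda$ has a zero coordinate, so distinct points have distinct $x$. The maps $T_s(x,y)=(e^{ms}x,e^{-s}y)$ preserve the law of $\Lambda$, and
$$\Psi(T_s(x,y))=e^{ms}x+e^{-(m+1)s}|y|_1/x .$$
Two points with distinct positive first coordinates tie for at most one $s$. Hence $T_s\Lambda$ has a unique minimiser for all but countably many $s$. By Fubini's theorem and invariance, so does $\Lambda$ almost surely.

**Reduction to convergent lattices.** We use the equidistribution of expanding horospheres (see Marklof and Strömbergsson, 2010, Section 5). It states that if $\theta$ has a density on $\mathbb R^m$, then the lattice
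$$\{(l/Q,\ Q^{1/m}(l\theta-p)):\ l\in\mathbb Z,\ p\in\mathbb Z^m\}$$
converges in distribution to $\Lambda$ as $Q\to\infty$.

Take $Q=Q_n$ and multiply the $i$-th coordinate of $y$ by $(h_i/\bar h)^2$. This map has determinant one, so the resulting lattice $\Lambda_n$ has the same limit.

The pairs $(\theta,\Lambda_n)$ are tight. By passing to subsequences and using Skorokhod's representation, it suffices to treat deterministic locations $\theta^{(n)}$ with two properties. They converge to a point with distinct coordinates, and $\Lambda_n$ converges to a lattice with a unique minimiser $z^*=(x^*,y^*)$. Lemma 1 applies to such sequences because it is uniform.

The function $\Psi$ is continuous from $\mathbb R^{m+1}\setminus\{0\}$ to $(0,\infty]$, with bounded sublevel sets. So for large $n$ the lattice $\Lambda_n$ has a minimiser $z_n^*\to z^*$, and its other points satisfy $\Psi\ge\Psi(z_n^*)+\eta$ for some fixed $\eta>0$.

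**The posterior.** Let $z_n(l)\in\Lambda_n$ be the point indexed by $l$ and by the integer vector $p$ nearest to $l\theta^{(n)}$. Then $z_n^*=z_n(k_n^*)$ for some $k_n^*\sim x^*Q_n$. By (4),
$$t_nb(l)+l\asymp Q_n\Psi(z_n(l)).$$
Hence $v_n=O(Q_n)$, and Lemma 1(b) gives $\Psi(z_n(k))\le C$ w.h.p.

Consider any $l$ such that $z_n(l)=(x,y)$ has $\Psi\le C$. Nonzero points of $\Lambda_n$ stay away from the origin and $|y|_1\le Cx$, so $c\le x\le C$. The jumps then lie in different bins, and $|l\theta_i^{(n)}|_{\mathbb Z}\to0$ for each $i$. Uniformly over such $l$,
$$b(l)=\bar h^2Q_n^{-1-1/m}\Big(\frac{|y|_1}x+o(1)\Big),\qquad \mathrm{pen}(l)=\Big(\frac a2+o(1)\Big)l\log n.$$
Since $t_n\bar h^2=a\sigma_0^2Q_n^{2+1/m}$, it follows that
$$\Gamma(l)=\frac a2\,Q_n\log(n)\,\{\Psi(z_n(l))+o(1)\}.$$

The error in Lemma 1(d) is $o(Q_n\log n)$, so $k=k_n^*$ w.h.p. Finally, Lemma 1(e) gives $d_n^2-b(k)=O(Q_n\sqrt{\log n}/n)=o(Q_n^{-1-1/m})$. This proves both claims. ∎

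## B Proof of Lemmas 1, 2 and 3

Constants in this appendix do not depend on $f_0\in\mathcal F(K)$, and $n$ is large.

We identify functions with their vectors of values at the design points and use the Euclidean norm. For $l\le n$, let $P_l$ be the orthogonal projection on vectors constant on the $l$ bins, and put $B_l=\|f_0-P_lf_0\|^2$. The bin $I_{lj}$ contains $n_{lj}$ design points, with $|n_{lj}-n/l|\le1$. Let $\bar Y_{lj}$ and $\omega^0_{lj}$ be the means of $Y$ and $f_0$ over these points, and put $Z_{lj}=\sqrt{n_{lj}}(\bar Y_{lj}-\omega^0_{lj})/\sigma_0$. For fixed $l$ the $Z_{lj}$ are i.i.d. standard normal.

For $u\in\mathcal F(K)$, the function $(f_0-u)^2$ has total variation at most $16K^2$. Its sum over the design therefore differs from $n$ times its integral by at most $16K^2$. The histograms that attain $B_l$ and $b(l)$ both lie in $\mathcal F(K)$, so

$$|B_l-nb(l)|\le16K^2. \tag{7}$$

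Let $\Omega_n$ be the event that $|\|\varepsilon\|^2-n|\le n^{2/3}$ and that, for all $l\le n$,
$$\|P_l\varepsilon\|^2\le l\sqrt{\log n},\qquad |\langle f_0-P_lf_0,\varepsilon\rangle|\le2\sqrt{B_l\log n},\qquad \max_j|Z_{lj}|\le3\sqrt{\log n}.$$
It holds w.h.p., by Chebyshev's inequality and by union bounds using Gaussian tails and $P(\chi^2_l>lx)\le(\sqrt2e^{-x/4})^l$.

### B.1 Proof of Lemma 1

**The marginal likelihood.** Let $R_l=\|Y-P_lY\|^2$, so that

$$R_l-\sigma_0^2\|\varepsilon\|^2=B_l+2\sigma_0\langle f_0-P_lf_0,\varepsilon\rangle-\sigma_0^2\|P_l\varepsilon\|^2. \tag{8}$$

Up to a common factor, the true likelihood is $L_0=\sigma_0^{-n}e^{-\|\varepsilon\|^2/2}$, and the likelihood integrated over $\omega$ is
$$L(l,\sigma)=\sigma^{-n}e^{-R_l/(2\sigma^2)}\prod_{j=1}^lJ_{lj},\qquad J_{lj}=\int e^{-n_{lj}(x-\bar Y_{lj})^2/(2\sigma^2)}g_\sigma(x)\,dx\le1.$$

Work on $\Omega_n$, with $l\le n^{2/3}$ and $\sigma\in[\sigma_0/2,2\sigma_0]$. Then $|\bar Y_{lj}|\le K+1$, so **C1** gives $J_{lj}\asymp\sqrt{l/n}$. Consequently

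$$\pi_k(l)L(l,\sigma)=\sigma^{-n}e^{-\sigma_0^2\|\varepsilon\|^2/(2\sigma^2)}e^{-W_l},\qquad W_l=\frac{R_l-\sigma_0^2\|\varepsilon\|^2}{2\sigma^2}+\mathrm{pen}(l)+O(l). \tag{9}$$

By (8) and **C2**,

$$W_l=\frac{B_l}{2\sigma^2}+\mathrm{pen}(l)+O\big(\sqrt{B_l\log n}+l\sqrt{\log n}\big),\qquad \frac l6\log n\le\mathrm{pen}(l)\le Cl\log n. \tag{10}$$

**Statement (a).** Keep only $l=\lceil\sqrt n\rceil$ and $|\sigma-\sigma_0|\le1/n$ in the normalising constant of the posterior. As $B_l\le C\sqrt n$, this constant is at least $L_0e^{-C\sqrt n\log n}$ on $\Omega_n$. Likelihood ratios have expectation one, so
$$\mathrm E_0\big[\mathbb I_{\Omega_n}\pi(k>n^{2/3}\mid Y)\big]\le e^{C\sqrt n\log n}\,\pi(k>n^{2/3})\to0.$$

For $l\le n^{2/3}$, (8) gives $R_l\ge n\sigma_1^2$ on $\Omega_n$, where $\sigma_1^2=\sigma_0^2(1-n^{-0.3})$. With $\psi(x)=x-1-\log x$, we get for every $\sigma>0$
$$L(l,\sigma)\le\sigma^{-n}e^{-n\sigma_1^2/(2\sigma^2)}\le L_0\exp\Big\{Cn^{0.7}-\frac n2\psi(\sigma_1^2/\sigma^2)\Big\}.$$
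If $|\sigma-\sigma_0|>n^{-1/8}$, then $\psi(\sigma_1^2/\sigma^2)\ge cn^{-1/4}$ and the right side is at most $L_0e^{-cn^{3/4}}$. Comparing with the normalising constant proves (a).

**Statements (b), (c) and (d).** Given $(Y,\sigma)$, the posterior masses of the values $l\le n^{2/3}$ are proportional to $e^{-W_l}$. Those with $W_l>\min W+\log n$ have total mass at most $n^{-1/3}$. Hence w.h.p.

$$W_k\le W_l+\log n\quad\text{for all }l\le n^{2/3}. \tag{11}$$

By (10),
$$c(B_l+l\log n)-C\log n\le W_l\le C(B_l+l\log n).$$
Apply (11) to the index that attains $v_n$, which is at most $C\sqrt{t_n}$. With (7), this gives (b).

If $l$ divides $k$, the partitions are nested, and
$$R_l-R_k=\|(P_k-P_l)Y\|^2\le2(B_l-B_k)+2\sigma_0^2k\sqrt{\log n}.$$
Then (9), (10) and (11) give
$$\frac k6\log n\le C\big\{B_l-B_k+l\log n+k\sqrt{\log n}\big\}.$$
Absorbing the last term on the left and using (7) proves (c).

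For $l\le n^{2/3}$ we have $\Gamma(l)\asymp(t_nb(l)+l)\log n$. So both $k$ and the minimiser of $\Gamma$ satisfy $t_nb(l)+l\le Cv_n$. For such indices, (7), (10) and (a) give
$$|W_l-\Gamma(l)|\le C\big(\sqrt{v_n}\log n+v_n\sqrt{\log n}\big).$$
Now (11) proves (d).

**The heights, and statement (e).** Put $U_j=\sqrt{n_{kj}}(\omega_j-\bar Y_{kj})/\sigma$, so that

$$\omega_j=\omega^0_{kj}+\frac{\sigma_0Z_{kj}+\sigma U_j}{\sqrt{n_{kj}}}. \tag{12}$$

Given $(Y,k,\sigma)$, the $U_j$ are independent. With $\varphi$ the standard normal density, the density $\varphi_j$ of $U_j$ is proportional to $\varphi(u)g_\sigma(\bar Y_{kj}+\sigma u/\sqrt{n_{kj}})$. On $\Omega_n$ and under (a), condition **C1** gives

$$\varphi_j(u)\le C\varphi(u)\ \text{ for all }u,\qquad \varphi_j(u)\ge c\varphi(u)\ \text{ for }|u|\le\log n. \tag{13}$$

By Pythagoras' theorem,
$$nd_n^2=B_k+\sum_j(\sigma_0Z_{kj}+\sigma U_j)^2.$$
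On $\Omega_n$ we have $\sum_jZ_{kj}^2=\|P_k\varepsilon\|^2\le k\sqrt{\log n}$. By (13) and Markov's inequality, $\sum_jU_j^2\le k\sqrt{\log n}$ w.h.p. Since $U_1$ has a bounded conditional density, $(\sigma_0Z_{k1}+\sigma U_1)^2\ge1/\log n$ w.h.p. With (7), these bounds give (e). ∎

### B.2 Proof of Lemma 2

Put $s=\sqrt{\kappa\log n}$ and $x=2s-2/s$. The $\omega^0_{kj}$ are non increasing in $j$, so $H\le2\max_j|\omega_j-\omega^0_{kj}|$. By (13), $\max_j|U_j|\le\log n$ w.h.p. Then (12) and Lemma 1(a) give
$$\sigma_0^{-1}\sqrt{n/k}\,(\omega_j-\omega^0_{kj})=Z_{kj}+U_j+O(n^{-1/8}\log n).$$
As $2s/\log n\le4/(3s)$, it suffices to prove that
$$\mathbb P\big(k\le n^\kappa,\ \max_j|Z_{kj}+U_j|>x\big)\to0.$$

Let $G(z)=P(|z+N|>x)$ for a standard normal $N$. By (13), the conditional probability that $\max_j|Z_{kj}+U_j|>x$ is at most $C\sum_jG(Z_{kj})$. Because $k$ depends on the data, we bound this sum for all values of $k$ at once.

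Write $\varepsilon_i=\sqrt n\{X(i/n)-X((i-1)/n)\}$ for a Brownian motion $X$. Lévy's modulus of continuity, with $\sqrt2<1.45$, gives a finite random variable $\xi$ such that
$$\frac{|X(v)-X(u)|}{\sqrt{v-u}}\le1.45\sqrt{\log\frac1{v-u}}+\xi\qquad\text{for all }0\le u<v\le1.$$
For $l\le n^\kappa$, each $|Z_{lj}|$ is such a ratio with $v-u\ge n^{-\kappa}/2$. Hence w.h.p. $|Z_{lj}|\le1.5s$ for all $j\le l\le n^\kappa$. On this event $\sum_jG(Z_{lj})$ equals
$$S_l=\sum_{j=1}^lG(Z_{lj})\,\mathbb I\{|Z_{lj}|\le1.5s\}.$$

The terms of $S_l$ are independent. They lie in $[0,\lambda_n]$ with $\lambda_n=2n^{-\kappa/9}$, because $(x-1.5s)^2/2\ge s^2/9$. Moreover
$$\mathrm E_0S_l=l\,P(\sqrt2|N|>x)\le Cn^\kappa e^{-x^2/4}/x\le C/s.$$
Since $e^u\le1+2u$ on $[0,1]$, we have $\mathrm E_0e^{S_l/\lambda_n}\le e^{2\mathrm E_0S_l/\lambda_n}$. For every $\eta>0$, therefore,
$$\mathbb P\Big(\max_{l\le n^\kappa}S_l>\eta\Big)\le n^\kappa\exp\Big\{-\frac{\eta-2C/s}{\lambda_n}\Big\}\to0.\qquad∎$$

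### B.3 Proof of Lemma 3

Choose $\kappa'<\kappa$ with $M_0<4\sigma_0\sqrt{\kappa'}$. Put $s=\sqrt{\kappa'\log n}$ and $\rho=P(N>s)\ge cn^{-\kappa'/2}/s$.

For each $\kappa$-flat $l\le n^{2/3}$, fix a run of bins as in the definition. This choice does not depend on the data. Take its first $w$ bins and its last $w$ bins, where $w=\lfloor n^\kappa/2\rfloor$.

The number of the first $w$ bins with $Z_{lj}<-s$ is Binomial$(w,\rho)$, and so is the number of the last $w$ bins with $Z_{lj}>s$. By Chernoff's bound, all these counts are at least $w\rho/2$, for all such $l$ at once, except with probability at most $2ne^{-w\rho/8}\to0$.

Work on this event, on $\Omega_n$ and under Lemma 1(a), and condition on $(Y,k,\sigma)$ with $k$ being $\kappa$-flat. By (13), each $U_j$ exceeds $s$ with probability at least $c\rho$, and the same holds for $-U_j$. The $U_j$ are independent and $w\rho^2\to\infty$. So with conditional probability at least $1-2e^{-cw\rho^2/2}\to1$, the run contains indices $i<j$ with
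$$Z_{ki}<-s,\qquad U_i<-s,\qquad Z_{kj}>s,\qquad U_j>s.$$
By (12) and the definition of $\kappa$-flatness,
$$H(\omega,k)\ge\omega_j-\omega_i\ge\frac{2s(\sigma_0+\sigma)}{\sqrt{n/k+1}}-\sqrt{\frac kn}=\big(4\sigma_0\sqrt{\kappa'}+o(1)\big)\sqrt{\frac{k\log n}n},$$
which exceeds $\tau_n^k$ for large $n$. ∎
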